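# RATES OF CONVERGENCE FOR WINDOW ESTIMATES OF AN ARBITRARY REGRESSION FUNCTION UNDER A FAVORABLE DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a Borel regression function on the unit cube of $\mathbb R^d$ be observed with noise of unit variance, and let $0<\beta<d$. Some design of Hausdorff dimension at least $\beta$, depending on the function, gives window estimates a polynomial rate of convergence in mean square. The best exponent that can be guaranteed with nonrandom bandwidths is determined, both for all large sample sizes and for infinitely many. At $\beta=d/2$ the two critical exponents are $1/2$ and $4/5$.

## INTRODUCTION

Spiegelman (1977) argued that rates for window estimates owe little to smoothness. One of his illustrations is a nowhere differentiable function under a design with an atom. In another he fixes the design and finds a Brownian path that suits it. The reverse question is taken up here. *Given a regression function with no regularity at all, how diffuse a design can be found that suits it, and what rate does that design give?*

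A design with finite support gives the rate $1/n$ for every function. The uniform design guarantees consistency (Devroye and Wagner (1980), Spiegelman and Sacks (1980)) but no rate (Györfi, Kohler, Krzyżak and Walk (2002), Theorem 3.1). Between these extremes, require the design to have dimension at least $\beta=sd$. The critical exponents $\gamma$ for a mean squared error of order $n^{-\gamma}$ turn out to be the following.

| | $0<s\le 1/2$ | $1/2\le s<1$ |
|---|---|---|
| $\gamma_1$: for all large $n$ | $\dfrac{1}{1+2s}$ | $\dfrac{2(1-s)}{3-2s}$ |
| $\gamma_2$: for infinitely many $n$ | $\dfrac{2}{2+s}$ | $\dfrac{8(1-s)}{9-8s}$ |

In each row, any smaller exponent is attained for every Borel function by some such design (Theorems 1 and 2). For a suitable bounded Borel function, no such design and no nonrandom bandwidths attain a larger one (Theorems 3 and 4).

The closest earlier work concerns restrictions of functions. Máthé (2013) proved that every measurable function on $[0,1]$ is Hölder of order $1-\beta$ on a compact set of dimension $\beta$. Kahane and Katznelson (2009) obtained this for continuous functions, and Elekes (2004) had shown that it cannot be improved. See also Angel, Balka, Máthé and Peres (2018). For $d=1$ and $s\ge1/2$, Theorem 1 follows from Máthé's theorem and the usual bound for Hölder functions, and the proof given below adapts his density argument.

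The remaining statements do not follow from that work. Theorem 2 rests on a restriction theorem which, along a sequence of scales, comes arbitrarily close to an exponent at least four times the Hölder one. Theorems 3 and 4 must allow for designs that cancel the bias of a window without making the function nearly constant on it. One might also expect, from rates based on covering numbers (Kulkarni and Posner (1995)), that smoothness $d-\beta$ in dimension $\beta$ would give the exponent $2(1-s)/(2-s)$ for all large $n$. Theorem 3 shows that this is false for window estimates. It is true for nearest neighbor estimates, as the Comment explains.

## GENERAL FRAMEWORK

Let $I=[0,1)^d$ and let $f:I\to\mathbb R$ be Borel. A *design* is a probability measure $\mu$ on $I$. Its dimension is
$$\dim\mu=\inf\{\dim G:\ G\text{ Borel},\ \mu(G)=1\},$$
where $\dim G$ is Hausdorff dimension. Let $(\Theta,X),(\Theta_1,X_1),\dots,(\Theta_n,X_n)$ be independent and identically distributed, with
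$$X\sim\mu,\qquad E[\Theta\mid X]=f(X),\qquad \operatorname{Var}[\Theta\mid X]=1 .$$
For $b>0$ let $W_i$ be the indicator of $\|X_i-X\|<b$, the norm being Euclidean. The window estimate, its risk, and its risk at the best bandwidth are
$$\delta_n=\frac{\sum_i\Theta_iW_i}{1\vee\sum_iW_i},\qquad R_n(b)=E(\delta_n-f(X))^2,\qquad R_n^*=\inf_{b>0}R_n(b).$$

Put $\vartheta(s)=1/(4s)$ for $0<s\le1/2$ and $\vartheta(s)=1-s$ for $1/2\le s<1$. Calculus gives
$$\vartheta(s)=\max_{0<a\le1}\frac{a-s}{a^2},\qquad 4\vartheta(s)=(1-s)\min_{\rho\ge1/s}\frac{\rho^2}{\rho-1}.\tag{1}$$
With $\Gamma(\theta)=2\theta/(1+2\theta)$, the exponents in the table are
$$\gamma_1=\Gamma(\vartheta(\beta/d)),\qquad \gamma_2=\Gamma(4\vartheta(\beta/d)).$$

Logarithms are to base 2, and $|F|$ is the Lebesgue measure of $F$. A cube of *generation* $j$ is a half-open dyadic subcube of $I$ of side $2^{-j}$. Its *class* is its vector of integer indices modulo 2. Distinct cubes of the same generation and class are at least $2^{-j}$ apart.

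A cube of *level* $k$ is a cube of generation $k^2$. A cube of level $k-1$ has $2^{d(2k-1)}$ *children* of level $k$.

By Lusin's theorem there are a compact set $F\subset(0,1)^d$ with $|F|>0$ and a number $f_0$ such that $f|_F$ is continuous and takes values in $[f_0,f_0+1)$. The designs of Theorems 1 and 2 will be supported in $F$.

## STATEMENT AND PROOFS OF THE LEMMAS AND THEOREMS

Write $m(x)$ for the $\mu$-mass of the window of radius $b$ about $x$, and $\bar f(x)$ for the $\mu$-average of $f$ over that window.

**Lemma 1.** (a) Suppose that $\mu(S)=1$, that $|f|\le B$ on $S$, and that $S$ is covered by $N$ Borel sets of diameter less than $b$. Suppose also that $|f(x)-f(y)|\le\varepsilon$ whenever $x,y\in S$ and $\|x-y\|<b$. Then
$$R_n(b)\le\varepsilon^2+(2+B^2)N/n .$$

(b) If $1\le f\le2$, then
$$R_n(b)\ge\max\left\{\int(f-\bar f)^2\,d\mu,\ \int\frac{d\mu}{1+nm}\right\}.$$

**Proof.** Given $X=x$, the count $Z=\sum W_i$ is binomial with parameters $n$ and $m(x)$.

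(a) Given all the covariates, the mean squared error is at most $\varepsilon^2+1/Z$ if $Z\ge1$, and at most $B^2$ if $Z=0$. It is therefore at most $\varepsilon^2+(2+B^2)/(1+Z)$. The binomial inequality in Appendix 1 of Spiegelman (1977) gives $E[(1+Z)^{-1}\mid X=x]\le1/(nm(x))$. Each covering set contributes at most 1 to $\int d\mu/m$.

(b) Given $X=x$ and $Z\ge1$, the mean squared error is at least $(f-\bar f)^2(x)+1/Z$. Given $Z=0$ it is $f(x)^2\ge1\ge(f-\bar f)^2(x)$. In both cases it is at least $(f-\bar f)^2(x)$ and at least $1/(1+Z)$. Apply Jensen's inequality to the latter. Q.E.D.

**Theorem 1.** Let $f$ be Borel and $0<\beta<d$. There is a design which vanishes on all Borel sets of dimension less than $\beta$, and for which
$$R_n(b_n)\le n^{-\gamma_1+o(1)}.$$
The bandwidths $b_n$ depend only on $n$, $d$ and $\beta$.

**Proof.** Put $c=\min(d-\beta,d/2)$ and $\lambda=\beta/(d-c)\le1$. Certain cubes will be retained at each level. A retained cube $Q$ of level $k$ carries a mass and a Borel set $F_Q\subset F\cap Q$. This set has density $\pi_Q=|F_Q|/|Q|>0$, and $f$ varies on it by at most $2^{-ck^2}$. At level 0 retain $I$, with mass 1 and $F_I=F$.

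Let $P$ be retained at level $k-1$, and put $\Delta=2k-1$. Divide $F_P$ according to the value of $f$ into $\lceil2^{c\Delta}\rceil$ parts, on each of which $f$ varies by at most $2^{-ck^2}$. Divide each part again according to the class of the child in which a point lies. Let $F'$ be the largest of the resulting sets.

If $\pi_1\ge\pi_2\ge\cdots$ are the densities of $F'$ in the children of $P$, then
$$\sum_t\pi_t\ge2^{(d-c)\Delta-d-1}\pi_P .$$
Since $\sum_{t\le2^{d\Delta}}1/t\le2dk$, some $t$ satisfies
$$t\,\pi_t\ge\frac{2^{(d-c)\Delta}}{2^{d+2}dk}\,\pi_P.\tag{2}$$
Retain the first $\lceil t^\lambda\rceil\le t$ children $Q$, put $F_Q=F'\cap Q$, and share the mass of $P$ equally among them.

Retained cubes of level $k$ are at least $2^{-k^2}$ apart. Their closures define a compact set $S$, and their masses define a probability measure $\mu$ on $S$. Every point of $S\cap\overline Q$ is a limit of points of $F_Q$. Hence $S\subset F$, and by continuity $f$ varies by at most $2^{-ck^2}$ on $S\cap\overline Q$.

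Let $t_1,\dots,t_k$ be the numbers chosen on the way to a retained cube $Q$ of level $k$. Multiplying the inequalities (2) and using $\pi_Q\le1$ gives
$$2^{(d-c)k^2-O(k\log k)}\le t_1\cdots t_k\le2^{dk^2}.$$
Therefore, uniformly in $Q$,
$$2^{-\lambda dk^2-k}\le\mu(\overline Q)\le2^{-\beta k^2+o(k^2)}.$$
By the upper bound, balls of radius $r$ have mass at most $r^{\beta-o(1)}$. So $\mu$ vanishes on sets of dimension less than $\beta$.

By the lower bound, at most $2^{\lambda dk^2+O(k)}$ cubes are retained at level $k+1$. For large $k$, Lemma 1(a) now gives
$$R_n(2^{-k^2})\le2^{-2ck^2}+2^{\lambda dk^2+O(k)}/n .$$
Take $k=\lfloor(\log n/(2c+\lambda d))^{1/2}\rfloor$. The resulting exponent is $\Gamma(c/(\lambda d))$, and $c/(\lambda d)=c(d-c)/(\beta d)=\vartheta(\beta/d)$. Q.E.D.

To do better at selected sample sizes, one looks for scales at which $f$ can be made nearly constant with little loss of dimension. Let $g=f-f_0$ on $F$ and $g=0$ elsewhere. For an integer $M\ge0$, the *$M$-bands* are the sets of constancy of $\lfloor2^{dM}g\rfloor$. There are at most $2^{dM}$ of them. Let $T_M(x)$ be the $M$-band and $C_j(x)$ the cube of generation $j$ that contain $x$, and put
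$$H_x(j,M)=-\frac1d\log\frac{|C_j(x)\cap T_M(x)|}{|C_j(x)|}.$$
The null set where one of these numbers is infinite is ignored. Directly from the definition,
$$H_x(j,M)\ge0,\qquad H_x(j,M)-H_x(k,M)\le k-j\quad(j\le k).\tag{3}$$

**Lemma 2.** Let $0<s_1<1$, let $\theta\in(0,4\vartheta(s_1))$ be rational, and let $A$ be a positive integer. Let $V$ run through the positive integers for which $\theta V$ is an integer. Call $x$ *$(\tau,V)$-good* if
$$H_x(\tau V,\theta\tau V)-H_x(\kappa V,\theta\tau V)\le(1-s_1)\kappa V\quad\text{for all integers }\kappa\ge\tau.\tag{4}$$
There is an integer $K$ such that the set of points which are $(\tau,V)$-good for some integer $\tau\in[A,K]$ has Lebesgue measure tending to 1 as $V\to\infty$.

**Amplification.** Suppose the uniform mass of a cube of generation $\tau V$ is moved onto one band. The left side of (4) measures the resulting increase in the mass of a cube of generation $\kappa V$. Condition (4) says that the increase is compatible with dimension $s_1d$.

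**Proof.** By (1) there is $c>1$ with
$$\frac{\theta}{1-s_1}<c<\min_{\rho\ge1/s_1}\frac{\rho^2}{\rho-1}.$$
Take $r_0$ from Appendix 2 and put $K=\lceil Ac^{r_0+1}\rceil$. By Appendix 1, all $x$ outside a set of measure tending to 0 satisfy
$$H_x(j,M)\le M+\sqrt V,\tag{5}$$
$$H_x(j,M)-H_x(k,M)\le H_x(j,M')-H_x(k,M')+\sqrt V\tag{6}$$
for all $j\le k$ in $\{V,2V,\dots,KV\}$ and all $M\le M'$ in $\{\theta V,2\theta V,\dots,K\theta V\}$.

Suppose that $V$ is large and that such an $x$ is good for no $\tau\in[A,K]$. Put $\tau_0=A$. For $0\le r\le r_0$, let $\tau_{r+1}$ be a value of $\kappa$ for which (4) fails at $\tau=\tau_r$. By (3), $\tau_{r+1}\ge\tau_r/s_1$. By (3) and (5),
$$(1-s_1)\tau_{r+1}\le\theta\tau_r+V^{-1/2}.$$
So $\tau_{r+1}\le c\tau_r$, and the sequence stays in $[A,K]$.

Fix $r$ and put $M'=\theta\tau_rV$. Apply (6) to each of the first $r+1$ failures of (4). The sum telescopes, and (3) and (5) give
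$$(1-s_1)V\sum_{q=0}^{r}\tau_{q+1}\le H_x(\tau_0V,M')-H_x(\tau_{r+1}V,M')+(r+1)\sqrt V\le\theta\tau_rV+(r+2)\sqrt V .$$
For large $V$ it follows that $\tau_1+\dots+\tau_{r+1}\le c\tau_r$ for all $r\le r_0$. This contradicts Appendix 2. Q.E.D.

**Theorem 2.** Let $f$ be Borel, $0<\beta<d$ and $0<\theta<4\vartheta(\beta/d)$. There is a design, with compact support $S\subset F$, which gives balls of radius $r$ mass $O(r^\beta)$ and satisfies
$$|f(x)-f(y)|\le b^{d\theta}\quad\text{whenever }x,y\in S,\ \|x-y\|<b,\tag{7}$$
for a sequence of values of $b$ tending to 0. Consequently, for each $\gamma<\gamma_2$, some design with $\dim\mu\ge\beta$ has $R_n^*\le n^{-\gamma}$ for infinitely many $n$.

**Proof.** Increasing $\theta$ slightly, assume it rational. Choose $s_1\in(\beta/d,1)$ with $\theta<4\vartheta(s_1)$, and then $A$ with $ds_1A/(A+1)>\beta$.

Different parts of $I$ may be good at different scales, whereas one bandwidth has to serve the whole design. A weak limit deals with this, in the spirit of Erdős and Taylor (1963). By Lemma 2 there are a fixed $\tau\in[A,K]$ and a fixed class such that the sets
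$$F_V=\{x\in F:\ x\text{ is }(\tau,V)\text{-good and }C_{\tau V}(x)\text{ is of that class}\}$$
have measure bounded away from 0 along a sequence $V\to\infty$. Pass to a subsequence along which their indicators converge weakly in $L^2(I)$. The limit is nonnegative and not zero. So it is at least some $2c_0>0$ on a compact set $F^*\subset F$ of positive measure. From now on $V$ belongs to this subsequence.

Put $B=1/|F^*|$. Call a design *admissible* if it is supported in $F^*$, has a bounded density, and gives each cube of each generation $k$ mass at most $B2^{-\beta k}$. The uniform distribution on $F^*$ is admissible. We show that for any admissible $\mu$ there is an admissible $\mu'$, with support inside that of $\mu$, for which (7) holds at some $b$ as small as we please.

Let $D$ bound the density of $\mu$, and put $D_1=D/c_0$. Choose $p$ so that $D_12^{-dk}\le B2^{-\beta k}$ for $k\ge p$. By weak convergence, for all large $V$ every cube $P$ of generation $p$ satisfies
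$$\mu(P\cap F_V)\ge c_0\,\mu(P).$$
Restrict $\mu$ to $F_V$ and rescale within each $P$ to restore its mass. The resulting design $\mu_1$ has density at most $D_1$.

Take $V$ large, and put $j=\tau V\ge p$ and $M=\theta j$. For each cube $C$ of generation $j$ with $\mu_1(C)>0$, averaging provides an $M$-band $T$ with
$$\frac{\mu_1(C\cap T)}{|C\cap T|}\ge\frac{\mu_1(C)}{|C|}.$$
Restrict $\mu_1|_C$ to $T$ and rescale to restore the mass of $C$. Doing so in every $C$ defines $\mu'$. Its density on $C\cap T$ is at most $D_1|C|/|C\cap T|$.

Cubes of generation $k\le p$ have kept their $\mu$-mass. Cubes of generation $p\le k\le j$ have kept their $\mu_1$-mass, which is at most $D_12^{-dk}\le B2^{-\beta k}$.

Now let $C'\subset C$ have generation $k=\kappa V\ge j$ and positive $\mu'$-mass. It contains a good point $x\in T$. By (4),
$$\mu'(C')\le D_1|C|\,\frac{|C'\cap T|}{|C\cap T|}=D_12^{-dk}\,2^{d[H_x(j,M)-H_x(k,M)]}\le D_12^{-ds_1k}.$$
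An arbitrary $k\ge j$ can be rounded down to a multiple of $V$ which is at least $kA/(A+1)$. Thus cubes of generation $k\ge j$ have mass at most $D_12^{-ds_1kA/(A+1)}$. When $V$ is large this is at most $B2^{-\beta k}$ for all such $k$. Hence $\mu'$ is admissible.

The cubes $C$ that carry $\mu'$ are of one class, so they are at least $b=2^{-j}$ apart. Since $f|_F$ is continuous, $f$ varies by at most $2^{-dM}=b^{d\theta}$ on the part of the support of $\mu'$ in each $\overline C$. This is (7).

Repeat the step indefinitely with $b\to0$, and take a weak limit point of the designs obtained. It inherits the bound $O(r^\beta)$ on open balls. Its support lies in all the earlier supports, so (7) holds at every $b$ used.

For these $b$, Lemma 1(a) gives $R_n(b)\le b^{2d\theta}+O(b^{-d}/n)$. At $n=\lceil b^{-d(1+2\theta)}\rceil$ this is $O(n^{-\Gamma(\theta)})$. For the last assertion choose $\theta$ with $\Gamma(\theta)>\gamma$. Q.E.D.

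Both converse theorems use one family of functions. Declare each cube of each level to be either *active* or *passive*, and fix an ordering of the $2^d$ classes. Attach a closed interval $J_Q$ to each cube, starting with $J_I=[1,2]$, as follows.

Let $P$ have level $l-1$. Put $q=2^{d(2l-1)}$ if $P$ is active and $q=2^d$ if it is passive. Cut $J_P$ into $2q$ equal pieces and keep every second one.

- If $P$ is active, give its children distinct kept pieces, with children of earlier classes further to the left.
- If $P$ is passive, give the $i$th kept piece to all its children of the $i$th class.

Let $f(x)$ be the point common to the intervals $J_Q$ with $x\in Q$. Such a function will be called *ragged*. It is Borel, and $1\le f\le2$.

For $P$ of level $l-1$, let $\sigma(P)$ be the sum of $2i-1$ over those $i\le l$ for which the cube of level $i-1$ containing $P$ is active. The gaps between the kept pieces of $J_P$ have length at least $2^{-d(\sigma(P)+2l)}$. Hence, for any set $G$:

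$$\text{if $P$ is active and $f$ varies by less than $2^{-d(\sigma(P)+2l)}$ on $G\cap P$, then $G$ meets at most one child of $P$.}\tag{8}$$

Let $N_l(G)$ be the number of cubes of level $l$ that meet $G$. Let $\omega_l(G)$ be the largest oscillation of $f$ on the intersection of $G$ with one such cube. The first quantity is nondecreasing in $l$ and the second is nonincreasing. Since Hausdorff dimension is at most lower box dimension,
$$\dim G>sd\quad\text{implies}\quad N_l(G)\ge2^{sdl^2}\text{ for all large }l.\tag{9}$$

**Lemma 3.** Let $f$ be ragged, $\dim\mu>sd>0$ and $0<\gamma<1$. Suppose $R_n^*<n^{-\gamma}$ for all $n$ in an infinite set $\mathcal N$ with $\sum_{n\in\mathcal N}(\log n)^{-2}<\infty$. Then there are a set $G$ with $\dim G>sd$ and levels $j(n)$ such that, as $n\to\infty$ in $\mathcal N$,
$$N_{j(n)}(G)\le n^{1-\gamma+o(1)},\qquad\omega_{j(n)}(G)\le n^{-\gamma/2+o(1)}.$$

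**Amplification.** For a linear function, the bias of a window can be far smaller than the oscillation within it. The lemma says that for a ragged function no design gains a power of $n$ by such cancellation.

**Proof.** Say that two distinct cubes of the same level *touch* if their closures meet. Touching cubes have disjoint intervals. Indeed, if they have the same parent they are of different classes; otherwise their parents touch, and induction applies.

An *ascent* is a sequence of cubes of one level, each of which touches its predecessor and has an interval further to the right. An ascent of level $k$ has at most $2^{dk}$ members. For the parents, with repetitions removed, form an ascent of level $k-1$, and within one parent the classes strictly increase.

Fix a large $n\in\mathcal N$. Put $\varepsilon=n^{-\gamma}$ and $\eta=(\log n)^{-2}$, and choose $b$ with $R_n(b)\le\varepsilon$. Let $k$ be the largest level with $2^{-k^2}\ge b$, or $k=0$ if $b>1$. Points of $I$ less than $b$ apart then lie in equal or touching cubes of level $k$. Cubes of level $j=j(n)=k+1+d$ have diameter less than $b$.

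Let $Q$ have level $j$, and let $P\supset Q$ have level $k$. Let $Q^*$ be the union of the cubes of level $k$ whose indices differ from those of $P$ by at most $2^{dk}$ in each coordinate. No point belongs to $Q^*$ for more than
$$D=(2^{dk+1}+1)^d\,2^{d(j^2-k^2)}=2^{O(j)}$$
cubes $Q$.

Suppose $\mu(Q)>0$, and let $t_Q$ be a median of $f$ under $\mu|_Q$. Let $U$ consist of $P\cap\{f>t_Q\}$ together with all other cubes reached from $P$ by an ascent. If $x\in U$, $y\in I\setminus U$ and $\|x-y\|<b$, then $f(x)\ge f(y)$. Indeed, either both points lie in $P$, or the cube of $y$ touches that of $x$ and has the lower interval.

Pairs with both points in $U$ cancel by antisymmetry. Keeping only the pairs in $Q\times Q$ among the rest, we obtain
$$\int_Um\,(f-\bar f)\,d\mu=\iint_{\substack{x\in U,\ y\notin U\\ \|x-y\|<b}}(f(x)-f(y))\,d\mu(x)\,d\mu(y)\ge\frac{\mu(Q)}2\int_Q(f-t_Q)^+\,d\mu .$$
Using $P\cap\{f\ge t_Q\}$ in the definition of $U$ gives the same inequality with $(t_Q-f)^+$ on the right. In both cases $U\subset Q^*$, and $m\le\mu(Q^*)$ on $U$. Hence
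$$\int_Q|f-t_Q|\,d\mu\le4\,\frac{\mu(Q^*)}{\mu(Q)}\int_{Q^*}|f-\bar f|\,d\mu.\tag{10}$$

Call $Q$ *regular* if $\mu(Q)>0$ and $\mu(Q^*)\le D\mu(Q)/\eta$. The other cubes have total mass at most $\eta$. By (10) and Lemma 1(b),
$$\sum_{Q\text{ regular}}\int_Q|f-t_Q|\,d\mu\le4D^2\sqrt\varepsilon/\eta .$$
So within the regular cubes, $|f-t_Q|\le4D^2\sqrt\varepsilon/\eta^2$ outside a set of mass at most $\eta$.

Lemma 1(b) also shows that $1+nm\ge\eta/\varepsilon$ outside a set of mass at most $\eta$. For large $n$ this gives $m\ge\eta/(2n\varepsilon)$. A regular cube containing such a point has mass at least $\eta^2/(2Dn\varepsilon)$.

Removing the three exceptional sets leaves a Borel set $G_n$ with
$$\mu(G_n)\ge1-3\eta,\qquad N_j(G_n)\le2Dn\varepsilon/\eta^2,\qquad\omega_j(G_n)\le8D^2\sqrt\varepsilon/\eta^2 .$$
By the Borel–Cantelli lemma, $\mu$ is carried by the union over $n_0$ of the sets $\bigcap_{n\in\mathcal N,\,n\ge n_0}G_n$. One of these sets, call it $G$, has dimension greater than $sd$.

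Comparing (9) with the bound on $N_j$ shows that $j(n)=O(\sqrt{\log n})$. Thus $D=n^{o(1)}$, and the lemma follows. Q.E.D.

**Theorem 3.** There is one Borel function $f:I\to[1,2]$ with the following property. For every $0<\beta<d$, every design with $\dim\mu\ge\beta$ and every $\gamma>\gamma_1$, the inequality $R_n^*\ge n^{-\gamma}$ holds for infinitely many $n$.

**Proof.** The function is made to call for different bandwidths in different places. A *pattern* consists of positive integers $p$ and $K$ and a map $\tau$ from the cubes of level $p$ to $\{1,\dots,K\}$. List the patterns as $(p_u,K_u,\tau_u)$, $u\ge1$, so that each occurs infinitely often. Choose integers $V_u\ge p_u$ with $V_u\ge uK_{u-1}V_{u-1}$ for $u\ge2$.

For each $u$ and each cube $Q$ of level $p_u$, declare the cubes of level $l-1$ inside $Q$ active when
$$\tau_u(Q)V_u<l\le K_uV_u .$$
All other cubes are passive. Let $f$ be the resulting ragged function.

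We may assume $\gamma<1$. Suppose $R_n^*<n^{-\gamma}$ for all large $n$. Choose $0<s<\beta/d$ and $\theta$ with
$$\vartheta(s)<\theta<\frac{\gamma}{2(1-\gamma)}.$$
Apply Lemma 3 along the large powers of 2 to obtain $G$. Then
$$\omega_l(G)\le N_l(G)^{-\theta}\quad\text{for all large }l.\tag{11}$$
To see this, fix a small $\epsilon>0$ and let $n$ be the largest power of 2 with $n^{1-\gamma+\epsilon}<N_l(G)$. Then $j(n)<l$, so $\omega_l(G)\le n^{-\gamma/2+\epsilon}$, while $N_l(G)\le(2n)^{1-\gamma+\epsilon}$.

By (1), $a(1-\theta a)<s$ on $[0,1]$. Choose $\rho>1$ with
$$\rho^4a(1-\theta a)\le s\qquad(0\le a\le1).\tag{12}$$
Put $L=(\rho^3/s)^{1/2}$. Choose positive integers $A$, $r$ and $K$ with
$$(1+1/A)^2\le\rho,\qquad s\rho^r>1,\qquad K\ge AL^r .$$

The number of cubes $Q$ of level $p$ with $\dim(G\cap Q)>sd$ is unbounded in $p$. Otherwise $G$, apart from finitely many points, would be a countable union of sets of dimension at most $sd$. Choose $K$ such cubes $Q_1,\dots,Q_K$ of one level. Some pattern assigns the value $\tau$ to $Q_\tau$ for every $\tau\le K$. Let $V$ be a large value of $V_u$ at which that pattern is used.

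Write $\nu(l)=d^{-1}\log N_l(G)$.

*Claim.* Let $s\le a\le1$ and $K'\le K$. If $\nu(l)\ge al^2$ for $AV\le l\le K'V$, then $\nu(l)\ge\rho al^2$ for $AV\le l\le K'V/L$.

Given $l$ in the second range, put $\tau=\lfloor l/V\rfloor$ and $j=\tau V$. Then $j^2\ge l^2/\rho$. Since $V$ is large, there is an integer $k$ with
$$\rho^2aj^2/s\le k^2\le\rho^3aj^2/s .$$
It satisfies $j<k\le Lj\le K'V$.

Let $j<i\le k$, and let $P\subset Q_\tau$ have level $i-1$. Then $P$ is active. The earlier patterns contribute $o(V^2)$ to $\sigma(P)$, so
$$\sigma(P)+2i\le i^2-j^2+o(V^2).$$
By (12), $(1-\theta a)i^2\le j^2/\rho$. Thus (11) and the hypothesis of the claim give
$$-d^{-1}\log\omega_{i-1}(G)\ge\theta a(i-1)^2\ge i^2-j^2/\rho-O(V).$$
The error terms are uniform in $a$, $l$ and $i$, and $j\ge V$. So for large $V$, (8) applies to every such $P$. It follows that $N_k(G\cap Q_\tau)=N_j(G\cap Q_\tau)$. Applying (9) to $G\cap Q_\tau$,
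$$\nu(l)\ge\nu(j)\ge sk^2\ge\rho^2aj^2\ge\rho al^2 .$$
This proves the claim.

By (9), the hypothesis of the claim holds with $a=s$ and $K'=K$. At most $r$ applications give $\nu(AV)>(AV)^2$. This is impossible, since there are only $2^{dl^2}$ cubes of level $l$. Q.E.D.

**Theorem 4.** For each $0<\beta<d$ there is a Borel function $f:I\to[1,2]$ with the following property. For every design with $\dim\mu\ge\beta$ and every $\gamma>\gamma_2$, the inequality $R_n^*\ge n^{-\gamma}$ holds for all large $n$.

**Proof.** Put $h=\min\{1,2(1-\beta/d)\}$. Then
$$\frac{h^2}{\beta/d+h-1}=4\vartheta(\beta/d).$$
Declare all cubes of level $l-1$ active if $\lfloor hl\rfloor>\lfloor h(l-1)\rfloor$, and passive otherwise. Let $f$ be the resulting ragged function. For $P$ of level $l-1$, summation by parts gives $\sigma(P)=\sigma_l=hl^2+O(l)$.

We may assume $\gamma<1$. Suppose $R_n^*<n^{-\gamma}$ for infinitely many $n$. Choose $s\in(1-h,\beta/d)$ with
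$$\frac{h^2}{s+h-1}<\frac{\gamma}{2(1-\gamma)}.\tag{13}$$
Apply Lemma 3 along a sparse sequence of these $n$. Write $j=j(n)$, $\ell=d^{-1}\log n$ and $\nu(l)=d^{-1}\log N_l(G)$. Then $\nu(j)\le(1-\gamma)\ell+o(\ell)$. We can also choose levels $k=k(n)$ with
$$hk^2=\gamma\ell/2+o(\ell),\qquad\omega_j(G)<2^{-d(\sigma_k+2k)}.$$

Suppose $j\le k$. By (8), $G$ meets at most one child of each active cube of levels $j,\dots,k-1$. Counting the children of the passive cubes, and using $\nu(j)\le j^2$, gives
$$\nu(k)\le\nu(j)+(1-h)(k^2-j^2)+O(k)\le h\nu(j)+(1-h)k^2+O(k).$$
The final bound also holds if $j>k$, because then $\nu(k)\le\min\{\nu(j),k^2\}$.

By (9), $\nu(k)\ge sk^2$. Hence
$$(s+h-1)\frac{\gamma\ell}{2h}\le h(1-\gamma)\ell+o(\ell),$$
which contradicts (13). Q.E.D.

**Examples:**

**Example 1.** Take $d=1$ and $\beta=1/2$. Every Borel function has a design of dimension at least $1/2$ with $R_n^*\le n^{-1/2+o(1)}$. For each $\epsilon>0$ it also has one with $R_n^*\le n^{-4/5+\epsilon}$ for infinitely many $n$. The exponent $4/5$ is the one ordinarily associated with Lipschitz functions in dimension $1/2$.

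**Example 2.** Inequality (7) bounds the quantity that Spiegelman (1977) studied:
$$E[(f(X_1)-f(X))^2\mid W_1=1]\le b^{2d\theta}.$$
Take $d=1$ and $\beta=3/4$. On a set of this dimension, the best modulus of continuity that can be guaranteed at all scales has exponent $1/4$ (Elekes (2004), Máthé (2013)). Along a sequence of scales, Theorem 2 gives every exponent below 1, on a compact set of positive $3/4$-dimensional Hausdorff measure. No exponent above 1 can be guaranteed on such a set, since Frostman's lemma and Lemma 1(a) would then contradict Theorem 4.

**Example 3.** Since $\gamma_1\to0$ as $\beta\to d$, the function of Theorem 3 has no rate $O(n^{-\gamma})$, $\gamma>0$, under any design of full dimension.

## COMMENT

The exponent $\gamma_1$ is tied to the use of a single bandwidth. Nearest neighbor estimates can be guaranteed the strictly larger exponent $2(1-s)/(2-s)$, where $s=\beta/d$. At $s=1/2$ this is $2/3$ in place of $1/2$.

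To prove it, put $\theta=(1-s)/s$ and make three changes in the construction of Theorem 1.

- Take $\lambda=1$.
- Take classes modulo $d+2$, so that retained cubes of one level are further apart than their diameter.
- At step $k$, divide the values of $f$ into $\lceil t_{k-1}^\theta\rceil$ equal ranges, where $t_0=1$.

Then $f$ varies on the part of $S$ in a retained cube by at most the $\theta$th power of its parent's mass. The analogue of (2) gives $(t_1\cdots t_k)^{1+\theta}\ge2^{dk^2-o(k^2)}$. So retained cubes of level $k$ again have mass at most $2^{-\beta k^2+o(k^2)}$, and $\dim\mu\ge\beta$.

Average the responses of the $k_n=\lceil n^{\Gamma(\theta)}\rceil$ nearest neighbors of $x\in S$. Consider the smallest retained closed cube about $x$ that has mass at least $2k_n/n$. By Chernoff's bound it contains these neighbors, except with probability at most $e^{-k_n/4}$. Its level is $O(\sqrt{\log n})$, so its parent has mass at most $n^{o(1)}k_n/n$. The risk is therefore at most
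$$k_n^{-1}+n^{o(1)}(k_n/n)^{2\theta}+e^{-k_n/4}=n^{-2(1-s)/(2-s)+o(1)}.$$

## CONCLUSIONS

Measurability alone gives window estimates a polynomial rate under some design of dimension at least $\beta$, for any $\beta<d$. The critical exponents are $\gamma_1$ for all large $n$ and $\gamma_2$ for infinitely many $n$. Both change form at $\beta=d/2$, and for every $\beta$
$$\frac{\gamma_2}{1-\gamma_2}=4\,\frac{\gamma_1}{1-\gamma_1}.$$

The designs depend on the regression function, so these are existence statements and not rules for planning an experiment. The converse theorems use discontinuous functions and nonrandom bandwidths. Whether a single design always serves for all $\gamma<\gamma_2$ at once is not settled here.

## Appendix 1. Two information inequalities

For $j\le k$, $M\le M'$ and $t>0$, each of the sets
$$\{x:H_x(j,M)>M+t\},$$
$$\{x:H_x(j,M)-H_x(k,M)>H_x(j,M')-H_x(k,M')+t\}$$
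has Lebesgue measure at most $2^{-dt}$. These are pointwise forms of standard entropy inequalities.

**Proof.** Let $\mathcal A,\mathcal B,\mathcal C$ be finite Borel partitions of $I$, and let $A,B,C$ be their cells containing $x$. Summing over intersections of positive measure gives
$$\int_I\frac{|B|}{|B\cap C|}\,dx\le\#\mathcal C,$$
$$\int_I\frac{|A\cap B|\,|B\cap C|}{|B|\,|A\cap B\cap C|}\,dx\le\sum_{A,B,C}\frac{|A\cap B|\,|B\cap C|}{|B|}=1 .$$
In the first integral, let $\mathcal B$ be the cubes of generation $j$ and $\mathcal C$ the $M$-bands. The integrand is $2^{dH_x(j,M)}$.

In the second, let $\mathcal A$ be the cubes of generation $k$, $\mathcal B$ the intersections of cubes of generation $j$ with $M$-bands, and $\mathcal C$ the $M'$-bands. The integrand is
$$2^{d[H_x(j,M)-H_x(k,M)-H_x(j,M')+H_x(k,M')]}.$$
Apply Markov's inequality in both cases. Q.E.D.

## Appendix 2. An inequality for increasing sequences

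Let $0<s<1$ and $c<\min_{\rho\ge1/s}\rho^2/(\rho-1)$. There is an integer $r_0$ such that no positive numbers $\tau_0,\dots,\tau_{r_0+1}$ satisfy
$$\tau_{r+1}\ge\tau_r/s\quad\text{and}\quad\tau_1+\dots+\tau_{r+1}\le c\tau_r\qquad\text{for all }0\le r\le r_0 .$$
Without the condition on the ratios, this is the known lower bound 4 for the online bidding problem; see Chrobak, Kenyon, Noga and Young (2008).

**Proof.** Suppose such numbers are given. Put $\rho_r=\tau_{r+1}/\tau_r$ and $u_r=(\tau_1+\dots+\tau_r)/\tau_r$, with $u_0=0$. Then $u_r+\rho_r\le c$ and $u_{r+1}=1+u_r/\rho_r$. Hence
$$u_{r+1}-u_r\ge1-\frac{(c-\rho_r)(\rho_r-1)}{\rho_r}=\frac{\rho_r^2-c(\rho_r-1)}{\rho_r}.$$
For $\rho_r\in[1/s,c]$ the last expression is at least some $\epsilon>0$ depending only on $s$ and $c$. Thus $r_0\epsilon\le u_{r_0}\le c$, which fails for large $r_0$. Q.E.D.

## BIBLIOGRAPHY

Angel, O., Balka, R., Máthé, A. and Peres, Y. (2018). Restrictions of Hölder continuous functions. *Trans. Amer. Math. Soc.* **370**, 4223–4247.

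Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* **50**, 455–478.

Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8**, 231–239.

Elekes, M. (2004). Hausdorff measures of different dimensions are isomorphic under the Continuum Hypothesis. *Real Anal. Exchange* **30**, 605–616.

Erdős, P. and Taylor, S. J. (1963). The Hausdorff measure of the intersection of sets of positive Lebesgue measure. *Mathematika* **10**, 1–9.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Kahane, J.-P. and Katznelson, Y. (2009). Restrictions of continuous functions. *Israel J. Math.* **174**, 269–284.

Kulkarni, S. R. and Posner, S. E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* **41**, 1028–1039.

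Máthé, A. (2013). Measurable functions are of bounded variation on a set of dimension 1/2. *Bull. London Math. Soc.* **45**, 580–594.

Spiegelman, C. (1977). Rates of convergence for window estimates of a regression function. FSU Statistics Report No. 406, Florida State University.

Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8**, 240–246.
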